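# The worst signs for a sum of centered random variables with infinite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tail bounds for centered sums without variance usually involve the summands only through their absolute values. We ask which signs are then the worst. Consider i.i.d. centered summands whose absolute value has a given integrable law. We bound the expected maximum of the first $n$ partial sums by that of a centered compound Poisson process with all its jumps upward, run until time $n+1$. The bound is asymptotically exact for every law with infinite variance. For Pareto tails of index $\alpha\in[4/3,2)$, we find the asymptotically best constant in $E|S_n|^\delta\le Cn^{\delta/\alpha}$, $1\le\delta<\alpha$. For Pareto absolute values with $\alpha\in[5/3,2)$, we find the limit of the worst tail probability in an explicit central window. In particular, the worst value of $P(S_n\ge0)$ tends to $1/\alpha$. This last statement fails for $1<\alpha<3/2$.

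## 1 Introduction

Let $(Y_i)_{i\ge1}$ be i.i.d. centered random variables, and set $S_0=0$ and $S_n=Y_1+\dots+Y_n$. Assuming only a moment of order $\delta\in[1,2)$, the note [1] gives two bounds on $P(S_n\ge t)$. The first is $(2-n^{-1})\,n\,t^{-\delta}E|Y_1|^\delta$. The second combines $E(Y_1^2 1_{\{|Y_1|<y\}})$ and $E(|Y_1|^\delta 1_{\{|Y_1|\ge y\}})$ and optimizes over $y$. The two are then compared on the symmetric Pareto distribution.

Neither bound uses this symmetry, since both depend only on the law of $|Y_1|$. Given a random variable $R\ge0$, call $Y$ a *signing* of $R$ if $EY=0$ and $|Y|$ has the law of $R$. The sign of $Y$ may depend on its size. The best bound that depends only on the law of $R$ is

$$p_n(t)=\sup\{P(S_n\ge t):\ Y_1\text{ is a signing of }R\}.$$

Which signings are the worst, for these probabilities and for the moments used to bound them?

The closest earlier work is that of Klass [9]. He defines $K(n)$ by $nE\min(R^2/K(n)^2,R/K(n))=1$ and bounds $E|S_n|/K(n)$ on both sides; in particular, $E|S_n|\le2K(n)$. His constants are asymptotically optimal over all laws, but not for each law of $R$. The same distinction applies to Pinelis's optimal form [12] of the von Bahr–Esseen inequality [2]. A version of that inequality under weak moments appears in [6]. When the signed law is known, tails are approximated in [7], and expected maxima are studied asymptotically in [5, 10, 11]. For moments of order at least 5, one-sided Poisson laws are extremal in Rosenthal's inequality [13]. I have not found the optimization over signings in the literature.

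We show that the worst case is to give all large values the same sign, in the following senses. For every $R$ with infinite variance, this is asymptotically true for the expected maximum and for logarithmic averages of the $\delta$-th moments. For Pareto laws, in the ranges stated in the abstract, it also holds without averaging over the sample size.

Section 2 treats a general law. Section 3 treats the Pareto law.

## 2 Results

Let $0<ER<\infty$. Let $(R_j)$ be independent copies of $R$, and let $(N_\tau)$ be a Poisson process of rate 1, independent of all summands, with arrival times $(T_k)$ and $T_0=0$. Set

$$X_\tau=\sum_{j\le N_\tau}R_j-\tau ER,\qquad m_\varepsilon(r)=E\sup_{0\le\tau\le r}(X_\tau-\varepsilon\tau).$$

Fix $c$ such that $E(R1_{\{R>c\}})\le E(R1_{\{R\le c\}})$. Define $Y^*=R$ on $\{R>c\}$. On $\{R\le c\}$, let $Y^*$ be $R$ times an independent random sign, whose mean is chosen so that $EY^*=0$. The choice of $c$ makes this possible.

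**Theorem 1.** *Let $Y_1$ be any signing of $R$, and let $n\ge1$.*

***Bound A.*** *For every $\varepsilon\ge0$,*

$$\sum_{k=1}^n\frac1k\int_{\varepsilon k}^\infty P(S_k\ge t)\,dt=E\max_{0\le k\le n}(S_k-\varepsilon k)\le m_\varepsilon(n+1).$$

***Bound B.*** *If $\delta\in[1,2)$ and $ER^\delta<\infty$, then*

$$\sum_{k=1}^n\frac{E|S_k|^\delta}{k}\le\int_0^{n+1}E|X_\tau|^\delta\,\frac{d\tau}{\tau}.$$

***Sharpness.*** *For the signing $Y^*$, the gap in Bound A is at most $C(1+\varepsilon)\sqrt n$, where $C$ does not depend on $n$ or $\varepsilon$. If $ER^2=\infty$, then for $Y^*$ the ratio of the two sides tends to 1 in Bound A with $\varepsilon=0$, and also in Bound B.*

The proof first replaces the sample size by a Poisson variable. The signs then affect only the phase of the characteristic function, and integrating over time makes the dependence on the phase monotone.

**Proof of Theorem 1.** Since $(S_k)$ is a martingale and $(S_k/k)$ is a reverse martingale, for convex $g$,

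$$Eg(S_k)\text{ is nondecreasing in }k,\qquad Eg(S_k/k)\text{ is nonincreasing in }k.\tag{1}$$

We use two classical formulas.

**Lemma 1** (Kac–Spitzer formula [14]). *For an integrable random walk $(W_k)$, and for an integrable Lévy process $(W_\tau)$, both started at 0,*

$$E\max_{0\le k\le n}W_k=\sum_{k=1}^n\frac{EW_k^+}{k},\qquad E\sup_{0\le\tau\le r}W_\tau=\int_0^rEW_\tau^+\,\frac{d\tau}{\tau}.$$

The second formula follows from the first by refining a dyadic mesh.

**Lemma 2** (Fourier formula [2]). *For $0<\delta<2$ and $c_\delta=\frac2\pi\Gamma(\delta+1)\sin\frac{\pi\delta}2$, every real random variable $W$ satisfies*

$$E|W|^\delta=c_\delta\int_0^\infty\big(1-\operatorname{Re}Ee^{i\xi W}\big)\,\xi^{-1-\delta}\,d\xi.$$

The next lemma compares the signs.

**Lemma 3** (Alignment of jumps). *Let $L$ be a centered Lévy process without Gaussian part, with Lévy measure $\nu$. Let $L^\uparrow$ be the process of the same kind whose Lévy measure is the image of $\nu$ under $x\mapsto|x|$. For $r>0$, $\varepsilon\ge0$ and $0<\delta<2$,*

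$$\int_0^rE|L_\tau-\varepsilon\tau|^\delta\,\frac{d\tau}\tau\le\int_0^rE|L^\uparrow_\tau-\varepsilon\tau|^\delta\,\frac{d\tau}\tau .$$

*When $\varepsilon=0$, symmetrizing $\nu$ does not increase the left side.*

*Proof.* For $\xi>0$, we have $Ee^{i\xi L_\tau}=e^{-\tau(u+i\theta)}$, where

$$u=\int(1-\cos\xi x)\,\nu(dx),\qquad\theta=\int(\xi x-\sin\xi x)\,\nu(dx).$$

The process $L^\uparrow$ has the same $u$. Its phase $\theta^\uparrow$ satisfies $\theta^\uparrow\ge|\theta|$, because $y-\sin y$ is odd and is nonnegative for $y\ge0$. The symmetrized process has the same $u$ and phase 0.

By Lemma 2 and Tonelli's theorem, the left side equals

$$c_\delta\int_0^\infty H(u,\theta+\varepsilon\xi)\,\xi^{-1-\delta}d\xi,\qquad H(u,b)=\int_0^r(1-e^{-\tau u}\cos\tau b)\,\frac{d\tau}\tau .$$

The function $H$ is even in $b$, and for $b>0$,

$$\partial_bH(u,b)=\int_0^re^{-\tau u}\sin(\tau b)\,d\tau\ge0 .$$

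Indeed, $e^{-\tau u}1_{\{\tau\le r\}}$ is a mixture of indicators of intervals $[0,a]$, and $\int_0^a\sin(\tau b)\,d\tau\ge0$. Since $|\theta+\varepsilon\xi|\le\theta^\uparrow+\varepsilon\xi$, both claims follow. ∎

Passing to a Poisson sample size costs only one unit of time.

**Lemma 4** (Poissonization). *Let $B(k,\tau)\ge0$ be finite and nondecreasing in $k\in\{0,1,\dots\}$. Assume that it is convex and nonincreasing in $\tau\ge0$. Then*

$$\sum_{k=1}^n\frac{B(k,k)}k\le\int_0^{n+1}EB(N_\tau,\tau)\,\frac{d\tau}\tau .$$

*Proof.* Put $r=n+1$ and $b=B(n,r)$. The density of $T_k$ is $kP(N_\tau=k)/\tau$. Hence the right side is at least $\sum_{k\ge1}a_k/k$, where $a_k=E\big(B(k,T_k)1_{\{T_k\le r\}}\big)$.

For $k\le n$, monotonicity and Jensen's inequality give

$$a_k\ge EB(k,T_k)-bP(T_k>r)\ge B(k,k)-b+bP(T_k\le r).$$

For $k>n$, monotonicity gives $a_k\ge bP(T_k\le r)$. It remains to note that, with Euler's constant $\gamma$,

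$$\sum_{k\ge1}\frac{P(T_k\le r)}k=\int_0^r\frac{1-e^{-\tau}}\tau\,d\tau\ge\log(n+1)+\gamma\ge\sum_{k=1}^n\frac1k.\qquad∎$$

**Proof of Bounds A and B.** From now on, $L_\tau=S_{N_\tau}$. This is a centered Lévy process, and $L^\uparrow$ has the law of $X$.

The equality in Bound A is Lemma 1. Apply Lemma 4 with $B(k,\tau)=E(S_k-\varepsilon\tau)^+$. Then apply Lemma 3 with $\delta=1$, using $w^+=(|w|+w)/2$. We obtain

$$\sum_{k=1}^n\frac{E(S_k-\varepsilon k)^+}k\le\int_0^{n+1}E(L_\tau-\varepsilon\tau)^+\frac{d\tau}\tau\le\int_0^{n+1}E(X_\tau-\varepsilon\tau)^+\frac{d\tau}\tau .$$

The last integral is $m_\varepsilon(n+1)$ by Lemma 1. Bound B follows from the same two lemmas with $B(k,\tau)=E|S_k|^\delta$.

**Proof of sharpness.** Let the $Y_j$ be copies of $Y^*$, and build $X$ from $R_j=|Y_j|$. Then $D=X-L$ is a centered compound Poisson process with jumps in $[0,2c]$. By Doob's inequality,

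$$\big\|\sup_{\tau\le r}|D_\tau|\big\|_2\le4c\sqrt r.\tag2$$

With $N=N_{n+1}$, we also have

$$\sup_{\tau\le n+1}(L_\tau-\varepsilon\tau)=\max_{0\le k\le N}(S_k-\varepsilon T_k)\le\max_{0\le k\le n}(S_k-\varepsilon k)+\varepsilon\max_{k\le n}|T_k-k|+\sum_{n<j\le N}R_j .$$

The last two terms have expectations at most $2\varepsilon\sqrt n$ and $(1+\sqrt{n+1})ER$. Together with (2), this bounds the gap in Bound A.

Suppose that $ER^2=\infty$. Removing the compensated jumps larger than $h$ does not increase $E|X_\tau|$, by Jensen's inequality. The central limit theorem then gives

$$\liminf_{\tau\to\infty}\tau^{-1/2}E|X_\tau|\ge\big(\tfrac2\pi E(R^21_{\{R\le h\}})\big)^{1/2}\quad\text{for every }h.$$

Thus $E|X_\tau|/\sqrt\tau\to\infty$. Since $m_0(\tau)\ge E|X_\tau|/2$, the ratio in Bound A tends to 1 when $\varepsilon=0$.

For $\tau\in[k,k+1]$, conditioning on $N_\tau$ and using (2) gives

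$$\|S_k-X_\tau\|_\delta\le\|R\|_\delta\|N_\tau-k\|_2+\|D_\tau\|_2=O(\sqrt k)=o(\|X_\tau\|_\delta).$$

Hence $E|S_k|^\delta/k\sim\int_k^{k+1}E|X_\tau|^\delta d\tau/\tau$, and these terms have a divergent sum. The integral over $[0,1]$ is finite, because $E|X_\tau|^\delta=O(\tau)$ near 0. So the ratio in Bound B tends to 1. ∎

**Remark 1** (Computing the bound). For $q>0$, let $\Phi>0$ solve $\varepsilon\Phi+E(e^{-\Phi R}-1+\Phi R)=q$. The process $\varepsilon\tau-X_\tau$ has no positive jumps. Its supremum up to an independent exponential time of rate $q$ is therefore exponential with rate $\Phi$ [3, Chapter VII]. By Lemma 1,

$$\int_0^\infty qe^{-qr}m_\varepsilon(r)\,dr=\frac1\Phi-\frac\varepsilon q .$$

For $\varepsilon>0$, the right side is at most $\Phi ER^2/(2q)\le ER^2/(2\varepsilon)$. Letting $q\to0$ gives $m_\varepsilon(r)\le ER^2/(2\varepsilon)$ for all $r$. Thus Bound A refines Kingman's inequality [8] at a finite horizon, and it stays finite when the variance is infinite.

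**Remark 2** (Symmetric signs are the most favorable, up to one step). Let $S^{\rm sym}$ and $L^{\rm sym}$ correspond to the symmetric signing. By (1) and Lemma 1, $E\max_{0\le k\le n}S_k$ is concave in $n$. Jensen's inequality, Lemma 3 and Lemma 4 give, in turn,

$$E\max_{0\le k\le n}S_k\ge E\sup_{\tau\le n}L_\tau\ge E\sup_{\tau\le n}L^{\rm sym}_\tau\ge E\max_{0\le k\le n-1}S_k^{\rm sym}.$$

**Remark 3** (Dominated tails). Bounds A and B also hold for centered $Y$ with $P(|Y|\ge x)\le P(R\ge x)$ for all $x$. Couple the variables so that $|Y|\le R$. Let $Y'=\pm R$ with conditional probabilities $(1\pm Y/R)/2$, and $Y'=0$ if $R=0$. Then $Y'$ is a signing of $R$ and $E(Y'\mid Y,R)=Y$. By Jensen's inequality, replacing $Y$ by $Y'$ does not decrease the expectation of any convex function of the summands.

**Remark 4** (Lemma 3 fails at a single time). Take $\nu=\frac45\delta_{\pm1}+\frac1{5b}\delta_b$, where $\delta_x$ is the unit mass at $x$, and let $b\to\infty$. With the plus sign, $E|L_1|=2EL_1^-$ tends to $2e^{-4/5}<0.90$. With the minus sign, it tends to $\frac25+\frac65e^{-4/5}>0.93$. Results at a fixed time therefore need some information on the law of the jump sizes.

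## 3 Application

### 3.1 Setting

Let $\alpha\in(1,2)$ and $P(R\ge x)=x^{-\alpha}$ for $x\ge1$. The symmetric signing of $R$ is the distribution studied in [1], with $s=\alpha+1$. Put

$$\kappa=\frac{\Gamma(2-\alpha)}{\alpha-1},\qquad\omega=\frac{\pi(2-\alpha)}2,\qquad\sigma=(\kappa\cos\omega)^{1/\alpha}.$$

Let $Z$ be the centered stable variable with Lévy measure $\Lambda(dx)=\alpha x^{-\alpha-1}dx$ on $(0,\infty)$. For $\xi>0$,

$$Ee^{i\xi Z}=e^{-u-iv},\qquad u=(\sigma\xi)^\alpha,\quad v=u\tan\omega .$$

For $1\le\delta<\alpha$, Lemma 2 gives

$$E|Z|^\delta=\frac2\pi\,\Gamma(\delta)\sin\Big(\frac{\pi\delta}2\Big)\,\Gamma\Big(1-\frac\delta\alpha\Big)\cos\Big(\frac{\delta\omega}\alpha\Big)\kappa^{\delta/\alpha},\qquad E|Z|=\frac{2\kappa^{1/\alpha}}{\Gamma(1/\alpha)}.$$

For measurable $\rho:(0,\infty)\to[0,1]$, let $W_\rho$ be the centered infinitely divisible variable obtained from $Z$ by making each jump of size $x$ positive with probability $\rho(x)$ and negative otherwise. Its characteristic function is $e^{-u-i(\theta_1-\theta_2)}$, where

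$$\theta_1=\int(\xi x-\sin\xi x)\rho(x)\,\Lambda(dx),\qquad\theta_2=\int(\xi x-\sin\xi x)(1-\rho(x))\,\Lambda(dx).$$

Note that $\theta_1,\theta_2\ge0$ and $\theta_1+\theta_2=v$.

**Lemma 5** (Approximation). *Fix $\delta\in[1,\alpha)$. For every $n$ and every signing, there exist $\rho$ and a coupling such that*

$$\|n^{-1/\alpha}S_n-W_\rho\|_\delta\le Cn^{1/2-1/\alpha},\tag3$$

*where $C$ does not depend on $n$ or on the signing. Conversely, for every $n$ and $\rho$, some signing satisfies (3). For $\rho\equiv1$, $\rho\equiv0$ and $\rho\equiv\frac12$, one may take $Y^*$, $-Y^*$ and the symmetric signing.*

*Proof.* Set $\rho(x)=P(Y_1>0\mid|Y_1|=n^{1/\alpha}x)$ for $x\ge n^{-1/\alpha}$, and $\rho(x)=1$ otherwise. Comparing Lévy measures, we may write

$$W_\rho=n^{-1/\alpha}L_n+V_n,\tag4$$

where $V_n$ is independent of $L_n$, centered, and of variance $\alpha n^{1-2/\alpha}/(2-\alpha)$. Also, $\|S_n-L_n\|_\delta\le\|R\|_\delta\sqrt n$. This proves (3).

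Conversely, on $\{R>c\}$ choose the plus sign with probability $\rho(Rn^{-1/\alpha})$. Choose the signs on $\{R\le c\}$ so as to center the variable, as for $Y^*$. The function associated with this signing differs from $\rho$ only on $(0,cn^{-1/\alpha}]$. The compensated jumps in that range have variance $O(n^{1-2/\alpha})$, whatever their signs. ∎

Two elementary facts replace the integration over time. First,

$$\theta_1(\xi)/\xi^3\ \text{ and }\ \theta_2(\xi)/\xi^3\ \text{ are nonincreasing.}\tag5$$

To see this, note that $y-3\sin y/(2+\cos y)$ has derivative $(1-\cos y)^2/(2+\cos y)^2$. Hence $3\sin y\le y(2+\cos y)$ for $y\ge0$, which says that $(y-\sin y)/y^3$ is nonincreasing.

Second, let $h\ge0$ be nonincreasing. If $f\ge0$ on $(0,a)$ and $f\le0$ on $(a,\infty)$, then

$$\int_0^\infty hf\ge h(a)\int_0^\infty f.\tag6$$

### 3.2 Moments

**Theorem 2.** *Let $1\le\delta<\alpha<2$. Let the $Y_i$ be i.i.d. and centered, with $P(|Y_1|\ge x)\le x^{-\alpha}$ for $x\ge1$. Then, for every $n\ge1$,*

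$$E\max_{0\le k\le n}S_k\le\frac{(\kappa(n+1))^{1/\alpha}}{\Gamma(1+1/\alpha)},\qquad\sum_{k=1}^n\frac{E|S_k|^\delta}k\le\frac\alpha\delta\,E|Z|^\delta\,(n+1)^{\delta/\alpha}.\tag7$$

***Bound C.*** *If moreover $\alpha\ge4/3$, then*

$$E|S_n|^\delta\le\big(1-(2\pi n)^{-1/2}\big)^{-\delta}\,E|Z|^\delta\,n^{\delta/\alpha}.$$

*For the signing $Y^*$, the ratio of the two sides tends to 1 in all three inequalities.*

**Proof of Theorem 2.** By Remark 3, we may assume that $Y_1$ is a signing of $R$. Adding independent compensated jumps smaller than 1 turns $X_\tau$ into a copy of $\tau^{1/\alpha}Z$. Hence $E|X_\tau|^\delta\le\tau^{\delta/\alpha}E|Z|^\delta$, and Bound B gives the second inequality in (7). The first is the case $\delta=1$, by Lemma 1.

For $Y^*$, Lemma 5 gives $E|S_n|^\delta\sim n^{\delta/\alpha}E|Z|^\delta$. This proves the three sharpness claims.

**Proof of Bound C.** By (1), $E|S_k|^\delta\ge\min(k/n,1)^\delta E|S_n|^\delta$ for all $k$. Moreover,

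$$E\min(N_n/n,1)=1-P(N_n=n)\ge1-(2\pi n)^{-1/2}.$$

Jensen's inequality and (4) therefore give

$$\big(1-(2\pi n)^{-1/2}\big)^\delta E|S_n|^\delta\le E|L_n|^\delta\le n^{\delta/\alpha}E|W_\rho|^\delta .$$

It suffices to show that $E|W_\rho|^\delta\le E|Z|^\delta$. This compares the difference and the sum of two independent variables; for identically distributed variables such comparisons are due to [4]. By Lemma 2,

$$E|Z|^\delta-E|W_\rho|^\delta=2c_\delta\int_0^\infty e^{-u}\sin\theta_1\sin\theta_2\;\xi^{-1-\delta}d\xi.\tag8$$

Let $\vartheta=\min(\theta_1,\theta_2)\in[0,v/2]$. Then

$$\sin\theta_1\sin\theta_2=\vartheta\int_0^1\sin(v-2\vartheta y)\,dy\ge\vartheta\,\ell(v),$$

where

$$\ell(v)=\begin{cases}\min\big(\sin v,\ (1-\cos v)/v\big),&0<v\le\pi,\\-\min(v-\pi,1),&v>\pi.\end{cases}$$

For $v\le\pi$, this holds because the integral is concave in $\vartheta$, so its minimum is at $\vartheta=0$ or $\vartheta=v/2$. For $v>\pi$, it holds because $\sin\ge\ell(v)$ on $[0,v]$.

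By (5), $\vartheta/\xi^3$ is nonincreasing. Apply (6) and take $v$ as the variable of integration. We find that (8) is nonnegative provided that

$$\int_0^\infty e^{-v\cot\omega}\,v^{(3-\delta)/\alpha-1}\ell(v)\,dv\ge0 .$$

Since $\alpha\ge4/3$ and $\delta\ge1$, we have $\cot\omega\ge b:=1/\sqrt3$ and $(3-\delta)/\alpha-1\le1/2$. A second application of (6) reduces the claim to

$$\int_0^\infty f(v)\,dv\ge0,\qquad f(v)=e^{-bv}\sqrt v\,\ell(v).$$

On $(0,\pi)$, the function $\ell$ is concave, because $(1-\cos v)/v=\int_0^1\sin(yv)\,dy$. Thus $f$ is log-concave there. Its integral over an interval is at least the length times the geometric mean of its endpoint values. At $v=\frac12,1,\frac32,2,\frac52,3$, its values exceed $0.12,\ 0.25,\ 0.31,\ 0.31,\ 0.22,\ 0.04$ respectively. It follows that $\int_0^\pi f>0.55$.

On $(\pi,\infty)$, the inequality $\sqrt v\le1+v/4$ gives

$$\int_\pi^\infty|f|\le e^{-b\pi}\left[\Big(1+\frac\pi4\Big)\frac{1-e^{-b}}{b^2}+\frac{1-e^{-b}}{2b^3}-\frac{e^{-b}}{4b^2}\right]<0.51 .$$

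Hence $\int_0^\infty f>0$. ∎

### 3.3 Tail probabilities

We return to $p_n(t)$, with $R$ the Pareto variable above. Put $\beta=3/\alpha$ and

$$x_\alpha=\sigma\Big(\sqrt2-\sqrt{\beta(\beta+1)}\,\tan\omega\Big)\sqrt{\frac{\Gamma(3/\alpha)}{\Gamma(5/\alpha)}}.$$

For $\alpha\ge5/3$, we have $\beta(\beta+1)\tan^2\omega\le\frac95\cdot\frac{14}5\cdot\frac13<2$, so $x_\alpha>0$.

**Theorem 3.**

*(i) Let $5/3\le\alpha<2$. Then, uniformly for $|x|\le x_\alpha$,*

$$\lim_{n\to\infty}p_n(xn^{1/\alpha})=P(-Z\ge x).$$

*This limit is attained by the signing $-Y^*$. In particular, $p_n(0)\to1/\alpha$.*

*(ii) Let $1<\alpha<3/2$. Then $\lim_{n\to\infty}p_n(0)>P(-Z\ge0)=1/\alpha$.*

In case (i), the upper tail is thus largest when all the large values are *negative*.

**Proof of Theorem 3.** Every $W_\rho$ has a density bounded by $M=\pi^{-1}\int_0^\infty e^{-u}d\xi$. For any random variable $U$ and any $h>0$,

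$$|P(U\ge x)-P(W_\rho\ge x)|\le Mh+E|U-W_\rho|/h.$$

Lemma 5 therefore gives, uniformly in $x$,

$$\lim_{n\to\infty}p_n(xn^{1/\alpha})=\sup_\rho P(W_\rho\ge x).\tag9$$

By Fourier inversion,

$$P(W_\rho\ge x)=\frac12+\frac1\pi\int_0^\infty e^{-u}\sin(v-2\theta_1-x\xi)\,\frac{d\xi}\xi .$$

The choice $\rho\equiv0$ gives $-Z$, and the classical value $P(-Z\ge0)=\frac12+\frac\omega{\pi\alpha}=\frac1\alpha$. Subtracting the two formulas,

$$P(-Z\ge x)-P(W_\rho\ge x)=\frac2\pi\int_0^\infty e^{-u}\int_0^{\theta_1}\cos(v-2y-x\xi)\,dy\,\frac{d\xi}\xi.\tag{10}$$

**Proof of (i).** Since $0\le\theta_1\le v$, the inner integral is at least

$$\theta_1\big(1-\tfrac12(v+|x|\xi)^2\big).$$

The factor in parentheses changes sign once, from positive to negative. By (5) and (6), the difference (10) is nonnegative provided that

$$\int_0^\infty e^{-u}\xi^2\big(1-\tfrac12(v+|x|\xi)^2\big)\,d\xi\ge0 .$$

Take $u$ as the variable, and let $G$ have the gamma law with shape $\beta$ and scale 1. The condition becomes

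$$\big\|G\tan\omega+|x|\sigma^{-1}G^{1/\alpha}\big\|_2\le\sqrt2 .$$

We have $EG^2=\beta(\beta+1)$ and $EG^{2/\alpha}=\Gamma(5/\alpha)/\Gamma(3/\alpha)$. By Minkowski's inequality, the condition holds for $|x|\le x_\alpha$. The supremum in (9) is then attained at $\rho\equiv0$, which corresponds to $-Y^*$ by Lemma 5.

**Proof of (ii).** Take $x=0$ and $\rho=1_{(0,\eta)}$, and put $\mu_\eta=\frac16\int_0^\eta y^3\Lambda(dy)$. Then $0\le\theta_1\le\mu_\eta\xi^3$, and $\theta_1/\mu_\eta\to\xi^3$ as $\eta\to0$. By dominated convergence, (10) divided by $\mu_\eta$ tends to

$$\frac2\pi\int_0^\infty e^{-u}\xi^2\cos v\,d\xi=\frac{2\,\Gamma(\beta)(\cos\omega)^\beta}{\pi\alpha\sigma^3}\cos(\beta\omega).$$

For $1<\alpha<3/2$, we have $\beta\omega\in(\pi/2,3\pi/2)$, so this limit is negative. Hence $P(W_\rho\ge0)>1/\alpha$ for small $\eta$, and (9) completes the proof. ∎

### 3.4 Numerical values

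For $\delta=1$, the von Bahr–Esseen inequality behind the first bound of [1] estimates $E|S_n|$ by a quantity of order $n$. Klass's bound has the correct order $n^{1/\alpha}$. The table gives the limit of $n^{-1/\alpha}E|S_n|$ for the symmetric and the worst signings, together with the limit of $2K(n)/n^{1/\alpha}$.

| $\alpha$ | Symmetric signing | Worst signing (Bound C) | Klass's bound |
|---|---|---|---|
| 4/3 | 3.93 | 4.67 | 7.67 |
| 3/2 | 3.15 | 3.43 | 6.60 |
| 5/3 | 2.98 | 3.09 | 6.70 |
| 1.9 | 4.09 | 4.10 | 9.96 |

In Theorem 3, $x_{5/3}\approx0.17$ and $x_{1.9}\approx2.9$. The error (3) decreases very slowly when $\alpha$ is near 2. For moderate $n$ in that case, one should use Theorem 1 directly.

Three cases are not settled here: Bound C for $\alpha<4/3$, the value of $\lim p_n(0)$ for $3/2\le\alpha<5/3$, and the value of the supremum in (9) outside the stated window.
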